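\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The Competition Complexity of Prophet Inequalities\\ via Markov's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the single-choice prophet inequality with independent non-negative values, in which an online algorithm sees $k$ copies of an instance, one after another, and competes with the expected maximum of one copy. Brustle, Correa, D\"utting, Ezra, Feldman, and Verdugo proved that, with one threshold per copy, the worst-case number of copies needed for a $(1-\eps)$-approximation is $\Theta(\log\log 1/\eps)$.

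We give a short, self-contained proof of both directions. The upper bound is a single induction on the algorithm's expected reward, driven by Markov's inequality. It uses no quantiles, no stochastic dominance, and no special treatment of point masses. The lower bound is a one-line recursion for two i.i.d.\ values. A second hard instance, with non-identical distributions, shows that the answer is $\log_2\log_2(1/\eps)$ up to an additive constant for all $\eps\in(0,1/2)$.
\end{abstract}

\section{Introduction}

Worst-case analysis is often too pessimistic about online algorithms. One remedy is to draw the input from known distributions, and another is to give the algorithm more resources than its benchmark. The competition complexity of prophet inequalities measures what the two remedies achieve together.

In the prophet inequality problem \cite{KS77}, a seller with one item meets $n$ buyers in sequence. Their values are independent, and a buyer who is turned away does not return. A single posted price secures half of the expected maximum value \cite{SC84}, and in the worst case no online rule does better. A seller who can meet more buyers, however, can close this gap, and Brustle et al.~\cite{BCDEFV24} showed that it closes at a doubly exponential rate. The purpose of this paper is to give a simple reason for that rate.

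\subsection{The Model}

We use the block model of \cite{BCDEFV24}. An instance consists of $n$ independent non-negative values with known distributions, and $M$ denotes their maximum. The online algorithm is shown $k$ independent copies of the instance, called \emph{blocks}, and may keep one value in total. A \emph{block threshold algorithm} fixes a threshold for each block and keeps the first value that reaches its threshold. The \emph{$(1-\eps)$-competition complexity} is the number of blocks needed to earn $(1-\eps)\EE[M]$ in expectation on every instance.

\subsection{Our Contribution}

Our main contribution is a new proof of the main theorem of \cite{BCDEFV24}. Neither direction relies on a result from that paper or its predecessors.

\medskip
\noindent\textbf{Main Result (Theorem~\ref{thm:main}):} In the block model with independent values, block threshold algorithms have $(1-\eps)$-competition complexity $\Theta(\log\log(1/\eps))$ as $\eps\to0$. The lower bound holds for all online algorithms, already for two i.i.d.\ values per block.
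\medskip

The short argument gives up only a constant number of blocks.

\medskip
\noindent\textbf{Additional Result (Theorem~\ref{thm:sharp}):} In the same model, with non-identical distributions allowed and $\eps\in(0,1/2)$, the competition complexity lies between $\log_2\log_2(1/\eps)-2$ and $\log_2\log_2(1/\eps)+6$.

\subsection{Our Techniques}

Let $b=(1-\eps)\EE[M]$ be the target. The key step is to choose the unit of value so that $\EE[(M-b)^+]=1$. In this unit the target is at most $1/\eps$. Also $\EE[(b-M)^+]\le1$, so a block with threshold $b-t$ ends without a sale with probability at most $1/t$.

Suppose an algorithm falls short of the target by $w$, and put such a block in front of it. The shortfall is then at most $t+w/t$, which is $2\sqrt w$ for $t=\sqrt w$. Thus \emph{each extra block takes a square root of the shortfall}, and $\log\log(1/\eps)$ blocks reduce it to a constant. That constant is paid for by the amount by which accepted values exceed their thresholds, which is measured in the same unit. One recurrence captures both effects. The lower bound is the mirror image: for a Pareto distribution, each extra value takes at best a cube root of the algorithm's loss.

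The earlier proofs \cite{BCDEFV24,EG24} place the thresholds at quantiles of $M$. They compare the tail of the reward with the tail of $M$ at every level, argue separately according to where the level lies among the thresholds, and make adjustments for point masses. We track one number, and treat every block and every distribution with the same inequality. The longer route does yield approximate stochastic dominance as a by-product. This is not part of the theorem, and we do not claim it for our thresholds.

\subsection{Related Work}

Competition complexity originates with Bulow and Klemperer \cite{BK96}. Brustle, Correa, D\"utting, and Verdugo \cite{BCDV24} settled the i.i.d.\ prophet problem by solving an infinite-dimensional nonlinear optimization problem. The lower bound in the main theorem of \cite{BCDEFV24} is quoted from that work, and our Lemma~\ref{lem:lower} replaces this citation.

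The simplest earlier proof of the upper bound that we know is due to Ezra and Garbuz \cite{EG24}. A first phase covers the upper tail of $M$, and a second phase repeatedly squares the quantile of the threshold. Their argument already gives the leading term $\log_2\log(1/\eps)$, and unlike ours it needs only pairwise independence. They also show that their leading constants are tight when the goal is stochastic dominance. Theorem~\ref{thm:sharp} shows tightness for the weaker goal of matching the expectation, which we have not seen elsewhere.

Our ingredients have precedents. Inequality~\eqref{eq:block} is the standard split into revenue and surplus \cite{SC84,KW12}. The price $(1-\eps)\EE[M]$ appears as a static threshold in \cite[Appendix~A]{BCDEFV24}, where it gives $O(1/\eps)$ blocks. Closest to our argument, Azar and Biran \cite[Theorem~6.1]{AB26} combine Markov's inequality with doubly exponential thresholds to get a $16$-approximation for cost minimization. For a $(1+\eps)$-approximation they return to the quantile algorithm of \cite{BCDEFV24}. What we add is the choice of center and unit, which lets the surplus cancel the whole loss from Markov's inequality.

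Heavy tails are a known obstacle in cost minimization \cite{LM22}. Li and Wu \cite{LW26} use truncated Pareto costs, and Azar and Biran \cite{AB26} obtain $\log\log$ lower bounds from heavy-tailed i.i.d.\ costs. Lemma~\ref{lem:lower} applies this idea to rewards. The instance in Theorem~\ref{thm:sharp} consists of weighted Bernoulli variables in increasing order, a form identified as the worst case in \cite[Proposition~1]{BCDEFV24}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:block} contains the entire proof of the main theorem. Section~\ref{sec:sharp} determines the leading constant. Appendix~\ref{app:order} treats other arrival orders.

\section{Preliminaries}\label{sec:prelim}

\paragraph{The Prophet Inequality Problem.}
An instance is a list of distributions $F_1,\dots,F_n$ on $\mathbb{R}_{\ge0}$, which may have point masses. A block consists of independent values $v_i\sim F_i$, revealed in the order $i=1,\dots,n$. We write $M=\max_i v_i$ and $x^+=\max(x,0)$. An online algorithm knows the instance and inspects $k$ independent blocks in turn. It must accept or discard each value on arrival, and it stops once it accepts. Its reward is the accepted value, or zero if there is none.

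\paragraph{Block Threshold Algorithms.}
Given $\tau_1,\dots,\tau_k$, the algorithm accepts a value in block $j$ if that value is at least $\tau_j$. A negative threshold acts exactly like the threshold zero. The model of \cite{BCDEFV24} also allows ties to be broken at random. Our algorithm does not need this, and our lower bounds hold for arbitrary randomized online algorithms.

\begin{definition}[Competition complexity \cite{BCDEFV24}]
The $(1-\eps)$-competition complexity $k(\eps)$ of block threshold algorithms is the least positive integer with the following property. For all $n$, all $F_1,\dots,F_n$, and all $k\ge k(\eps)$, some block threshold algorithm on $k$ blocks has expected reward at least $(1-\eps)\EE[M]$.
\end{definition}

\section{Block Threshold Algorithms}\label{sec:block}

This section proves \cite[Theorem~1]{BCDEFV24} in the following explicit form.

\begin{theorem}\label{thm:main}
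For every $\eps\in(0,1/2)$,
\[
\log_9\log_5(1/\eps)\;<\;k(\eps)\;\le\;\lceil\log_2\log_2(1/\eps)\rceil+5 .
\]
In particular, $k(\eps)=\Theta(\log\log(1/\eps))$ as $\eps\to0$.
\end{theorem}

After recalling the classical analysis of one block, we give the algorithm in Section~\ref{sec:upper} and the hard instance in Section~\ref{sec:lower}. Section~\ref{sec:together} combines them.

\medskip
\noindent\emph{Warm-up: A single block.}
Use a threshold $\tau$, and let $q=\Pr[M<\tau]$ be the probability that nothing is accepted. Split an accepted value $v_i$ into the revenue $\tau$ and the surplus $v_i-\tau$. The expected revenue is $(1-q)\tau$. The surplus $(v_i-\tau)^+$ is collected whenever all earlier values are below $\tau$. This event is independent of $v_i$ and has probability at least $q$. Since $\sum_i(v_i-\tau)^+\ge(M-\tau)^+$, we obtain
\begin{equation}\label{eq:block}
\EE[\text{reward from the block}]\;\ge\;(1-q)\,\tau+q\,\EE[(M-\tau)^+].
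\end{equation}
If $\EE[M]=\infty$, any $\tau$ with $q>0$ therefore has infinite expected reward. If $\EE[M]=0$, there is nothing to prove. So we assume $0<\EE[M]<\infty$ from now on. Taking $\tau=\EE[M]/2$ in \eqref{eq:block} gives the classical guarantee $\EE[M]/2$, so $k(\eps)=1$ for $\eps\ge1/2$.

\subsection{Upper Bound via Markov's Inequality}\label{sec:upper}

The same sequence of discounts serves all instances:
\[
t_1=0,\qquad 2t_{j+1}=1+t_j+t_j^2 .
\]

\begin{lemma}\label{lem:upper}
Let $\eps\in(0,1)$, $b=(1-\eps)\EE[M]$, and $s=\EE[(M-b)^+]$. If $2t_{k+1}\ge1/\eps$, then the thresholds $\tau_j=b-s\,t_j$ for $j=1,\dots,k$ have expected reward at least $b$.
\end{lemma}

\begin{proof}
Taking expectations in $(M-b)^+=(b-M)^++(M-b)$ gives $s=\EE[(b-M)^+]+\eps\,\EE[M]>0$. Rescale the values so that $s=1$. Then
\[
\EE[(b-M)^+]\le1\qquad\text{and}\qquad b\le\EE[M]\le1/\eps .
\]
Let $V_j$ be the expected reward of the algorithm when it is started at block $j$, with $V_{k+1}=0$. We show by backward induction that $V_j\ge b-2t_j$. This holds for $j=k+1$ because $b\le1/\eps\le2t_{k+1}$.

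For $j\le k$, let $q=\Pr[M<b-t_j]$. Markov's inequality for $(b-M)^+$ gives $q\,t_j\le1$, and $\tau_j\le b$ gives $\EE[(M-\tau_j)^+]\ge1$. By \eqref{eq:block} and the independence of the blocks,
\begin{align*}
V_j\;\ge\;(1-q)(b-t_j)+q+q\,V_{j+1}
&\;\ge\; b-t_j+q\,(1+t_j-2t_{j+1})\\
&\;=\;b-t_j-q\,t_j^2\;\ge\;b-2t_j .
\end{align*}
Since $t_1=0$, we conclude that $V_1\ge b$.
\end{proof}

\subsection{Lower Bound via a Pareto Distribution}\label{sec:lower}

\begin{lemma}\label{lem:lower}
Let $k\ge1$ and $0<\eps\le5^{-9^k}$. There is an instance with two i.i.d.\ values on which every online algorithm with $k$ blocks has expected reward less than $(1-\eps)\EE[M]$.
\end{lemma}

\begin{proof}
Put $H=5^{9^k}$. Each value is distributed as $(H-C)^+$, where $\Pr[C\ge x]=x^{-2/3}$ for $x\ge1$. The minimum of two independent copies of $C$ has mean $1+\int_1^\infty x^{-4/3}\,dx=4$. Hence $H-4\le\EE[M]<H$.

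Define the \emph{loss} of an algorithm as $H$ minus its reward, so that the loss lies in $[1,H]$. Let $L_m$ be the least expected loss of an online algorithm that sees $m$ values, so that $L_0=H$. With one more value in front, the algorithm either accepts it and loses $\min(C,H)$, or discards it and at best loses $L_m\le H$ in expectation. Therefore
\[
L_{m+1}=\EE[\min(C,L_m)]\;\ge\;L_m\Pr[C\ge L_m]=L_m^{1/3}.
\]
It follows that $L_{2k}\ge H^{1/9^k}=5$. As $\eps\le1/H$, every online algorithm has expected reward at most $H-5\le\EE[M]-1<(1-\eps)\EE[M]$.
\end{proof}

\subsection{Putting it All Together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The recurrence gives $t_2=\frac12$, $t_3=\frac78$, $t_4>1.32$, $t_5>2$, $t_6>\frac72$, and $t_7>8$. It also gives $t_{j+1}/2\ge(t_j/2)^2$, and so $t_{k+1}/2\ge2^{2^{k-5}}$ for all $k\ge6$. Every integer $k\ge\log_2\log_2(1/\eps)+5$ is at least $6$, and thus satisfies $2t_{k+1}\ge1/\eps$. Lemma~\ref{lem:upper} now gives the upper bound.

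Lemma~\ref{lem:lower} with $k=k(\eps)$ forces $\eps>5^{-9^{k(\eps)}}$, which is the lower bound.
\end{proof}

\section{The Leading Constant}\label{sec:sharp}

With non-identical distributions, a square root per block is essentially the best possible. This section is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:sharp}
For every $\eps\in(0,1/2)$,
\[
\log_2\log_2(1/\eps)-2\;<\;k(\eps)\;<\;\log_2\log_2(1/\eps)+6 .
\]
The same bounds hold if arbitrary online algorithms are allowed.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}. For the lower bound, it suffices to show that no online algorithm with $k\ge1$ blocks guarantees $(1-\eps)\EE[M]$ when $\eps\le2^{-2^{k+2}}$.

\smallskip
\noindent\emph{The instance.}
Let $a_0=0$, $a_1=1$, and $a_{j+1}=2^{j+1}a_j^2$ for $j\ge1$, and put $H=a_{k+1}$. By induction, $\log_2a_j=3\cdot2^{j-1}-j-2$ for $j\ge1$, so $2H\le2^{2^{k+2}}\le1/\eps$. Define the decreasing sequence
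\[
g_0=1,\qquad g_j=\frac{a_j}{a_{j+1}}=\frac{1}{2^{j+1}a_j}\quad(1\le j\le k),\qquad g_{k+1}=0 .
\]
A block consists of independent values $u_k,u_{k-1},\dots,u_0$, arriving in this order. The value $u_j$ is $0$ with probability $g_{j+1}/g_j$, and is $H-a_j$ otherwise. Thus $u_k$ is never zero, and
\[
\Pr[u_{j-1}=\dots=u_0=0]=g_j\qquad(1\le j\le k).
\]
As before, the loss is $H$ minus the reward, and it is non-negative.

\smallskip
\noindent\emph{The prophet.}
We have $H-M=a_j$, where $j$ is the least index with $u_j\ne0$. Hence
\[
\EE[H-M]\le\sum_{j=1}^k a_jg_j=\sum_{j=1}^k2^{-(j+1)}<\frac12 .
\]

\smallskip
\noindent\emph{The algorithm.}
We claim that for $0\le r\le k$, every online algorithm with $r$ blocks has expected loss at least $a_{k+1-r}$. For $r=0$ the loss is $H$. For $r\ge1$, put $j=k+1-r$ and consider the first block. If the algorithm accepts one of $u_k,\dots,u_j$, it loses at least $a_j$. Given that it discards them all, the remaining values of the block are all zero with probability $g_j$. In that event it either accepts a zero and loses $H\ge a_{j+1}$, or it moves on and, by induction, loses at least $a_{j+1}$ in expectation. So discarding also costs at least $g_ja_{j+1}=a_j$ in expectation, which proves the claim.

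With $r=k$ the expected loss is at least $a_1=1$. Since $\eps\,\EE[M]\le\eps H\le1/2$, the expected reward is at most $H-1<\EE[M]-\frac12\le(1-\eps)\EE[M]$.
\end{proof}

\appendix

\section{Alternative Arrival Orders}\label{app:order}

The thresholds of Lemma~\ref{lem:upper} need no adjustment when blocks are reordered internally or enlarged.

\begin{observation}
Suppose independent values arrive in $k$ consecutive groups, whose composition and order are fixed before the values are drawn. Suppose also that each group contains at least one draw from every $F_i$. Then Lemma~\ref{lem:upper} remains true when $\tau_j$ is used throughout group $j$.
\end{observation}

\begin{proof}
The maximum $M_j$ of group $j$ is at least a copy of $M$. After rescaling to $s=1$, we therefore still have $t_j\Pr[M_j<\tau_j]\le1$ and $\EE[(M_j-\tau_j)^+]\ge1$. Inequality~\eqref{eq:block} holds for the group with $M_j$ in place of $M$, so the induction is unchanged.
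\end{proof}

Groups of size $n$ give an arbitrary order within each block. Groups of size $\gamma n$ give the $O(\gamma\log\log(1/\eps))$ bound of \cite{BCDEFV24} for the $\gamma$-displacement model, with thresholds that do not depend on the arrival order.

\end{document}
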